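# Beyond scaling and squaring: φ-functions of sectorial Kronecker sums at a cost doubly logarithmic in the stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of Kronecker-product multiplications (Tucker operators) needed to apply a φ-function of a Kronecker sum grows with the size $\kappa$ of its summands. Quadrature with scaling and modified squaring uses on the order of $\log\kappa$ of them. We prove that, for fixed dimension $d\ge2$ and fixed small tolerance, the optimal number is $\Theta(\log\log\kappa)$ when the numerical ranges of the summands lie in a fixed sector of half-angle less than $\pi/2$. Normality is not required. If the numerical ranges may reach the imaginary axis, the optimal number is $\Theta(\log\kappa)$, so that scaling and squaring has optimal order. In the sectorial case we also show that $o(\sqrt{\log(1/\varepsilon)})$ Tucker operators give absolute error $\varepsilon$ regardless of $\kappa$. For summands whose numerical ranges stay away from zero, the doubly logarithmic upper bound extends to all functions that are holomorphic and bounded by a power in a larger sector. The results are asymptotic and assume exact arithmetic. Linear combinations of vectors and functions of the one-dimensional matrices are not counted.

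## 1. Introduction

Exponential integrators [1] advance a stiff system $u'+Au=g(t,u)$ by applying φ-functions of $A$ to vectors. For separable problems on boxes, $A=A_1\oplus\cdots\oplus A_d$ is a Kronecker sum of small matrices. Its exponential is then a single Kronecker product, and multiplication by such a product, known as a Tucker operator, is very efficient. The φ-functions do not factor in this way, which raises the question of how many Tucker operators they require.

Croci and Muñoz-Matute [2] and Caliari, Cassini and Zivcovich [3] combine quadrature with the modified squaring recurrence of [4]. Both works select their parameters by minimizing the number of Tucker operators. For summands of size $\kappa$ and tolerance $\varepsilon$, the quadrature bound in [2] leads to a cost of
$$p\log_2\kappa+O\big(\sqrt{\log(1/\varepsilon)}\big) \tag{1}$$
for $\varphi_p$. Directional splittings [5, 6] use a bounded number of Tucker operators, but they match a few Taylor coefficients and do not meet a prescribed tolerance. Exponential sums for the inverse and other negative powers [7, 8] give relative accuracy $\varepsilon$ with $O(\log(1/\varepsilon)(\log\kappa+\log(1/\varepsilon)))$ terms.

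The case $d=2$ is special. There the φ-functions reduce to Sylvester equations [9], which the Newton sign iteration [10] solves in doubly logarithmically many steps when it is scaled as in [11]. That iteration rests on an identity for two summands. To our knowledge, no bound of order smaller than $\log\kappa$ was known for $d\ge3$ at fixed relative accuracy.

We fix $d\ge2$ and $p\ge1$, and use the weighted error (6) below, which dominates the absolute error. Our contributions are as follows.

- For summands with numerical ranges in a sector of half-angle $\theta<\pi/2$, we construct an algorithm with cost
$$O\big(\log\log\kappa+(\log(1/\varepsilon))^{\gamma_d}\log\log(1/\varepsilon)\big),\qquad \gamma_d=\frac{2^d-1}{2^{d+1}-1}<\frac12 .$$
This improves both terms of (1), the first one exponentially. For absolute error the term in $\kappa$ disappears.
- We prove that on the order of $\log\log\kappa+\log\log(1/\varepsilon)$ Tucker operators are necessary, even for Hermitian summands. For skew-Hermitian summands, $\log_2\kappa-O(1)$ are necessary. The optimal dependence on the stiffness is thus determined for every $\theta\in[0,\pi/2]$.
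- For sectorial summands with numerical ranges in $1\le|z|\le\kappa$, we replace $\log\kappa$ by $\log\log\kappa$ in the exponential-sum bound. This holds for every function that is holomorphic and bounded by a power $|z|^\alpha$ in a larger sector, including fractional powers.

Squaring visits the spectral scales one after another. Our method treats them simultaneously: each one-dimensional factor rescales itself according to the size of its own argument. The directions then only need to compare their scales. There are $O(\log\kappa)$ scales, so a comparison of binary digits takes $O(\log\log\kappa)$ Tucker operators.

Several ingredients are classical. We use the polynomial evaluation of Paterson and Stockmeyer [12], Smith's product formula [13], and a Littlewood–Paley type decomposition. The digit-by-digit comparison is a standard Boolean construction, and related digit structure underlies quantized tensor formats [14].

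Section 2 describes the cost model. Section 3 contains the algorithm and the upper bounds, and Section 4 the lower bounds. Section 5 discusses what remains open.

## 2. Background

We write $\|\cdot\|$ for the spectral norm and $W(\cdot)$ for the numerical range. For $\theta\in[0,\pi/2]$ let
$$S=\{z\ne0:|\arg z|\le\theta\},\qquad S[r,R]=\{z\in S\cup\{0\}:r\le|z|\le R\}.$$
If $x_1,\dots,x_d\in S$, then $s=x_1+\dots+x_d$ satisfies $|s|\ge\cos\theta\sum_k|x_k|$. The letter $s$ always denotes this sum.

Positive constants $c,C$ may change from line to line. They depend only on $d,p,\theta$ and on the parameters $\theta',\alpha$ introduced later. "Large" and "small" refer to thresholds with the same dependence.

### 2.1. φ-functions

We absorb the time step into $A$. For $p\ge1$,
$$\varphi_p(-z)=\int_0^1e^{-tz}\frac{(1-t)^{p-1}}{(p-1)!}\,dt=\frac{N_p(z)}{z^p},\qquad N_p(z)=(-1)^p\Big(e^{-z}-\sum_{j<p}\frac{(-z)^j}{j!}\Big).$$
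Integration by parts gives
$$|\varphi_p(-z)|+|\varphi_p'(-z)|\le C/|1+z|\qquad(\operatorname{Re}z\ge0). \tag{2}$$
For real $z\ge0$, restricting the integral to $t\le1/(2+2z)$ gives $\varphi_p(-z)\ge c/(1+z)$.

For $|z|\le1/2$ we use the Newton–Gregory form
$$\varphi_j(-z)=\psi_j(1-e^{-z}),\qquad \psi_j(\zeta)=\int_0^1(1-\zeta)^t\frac{(1-t)^{j-1}}{(j-1)!}\,dt. \tag{3}$$
Each $\psi_j$ is holomorphic and bounded by $2$ in the unit disc. The modified squaring recurrence [4] is
$$\varphi_j(2z)=2^{-j}\Big(e^z\varphi_j(z)+\sum_{i=1}^j\frac{\varphi_i(z)}{(j-i)!}\Big). \tag{4}$$

### 2.2. Kronecker sums and Tucker schemes

A *scheme of cost $T$* computes, from a vector $b$,
$$v_0=b,\qquad v_i=(M_{i1}\otimes\cdots\otimes M_{id})\sum_{j<i}\beta_{ij}v_j\quad(1\le i\le T),\qquad Fb=\sum_{j=0}^T\beta_jv_j. \tag{5}$$
The square matrices $M_{ik}$ and the scalars may depend on $A_1,\dots,A_d$ and on the tolerance, but not on $b$. This is the cost minimized in [3] and in the experiments of [2].

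Let $T_\theta(\kappa,\varepsilon)$ be the least $T$ with the following property. For all matrices $A_k$, of any sizes, with $W(A_k)\subset S[0,\kappa]$, some scheme of cost at most $T$ satisfies
$$\big\|(I+A)\big(F-\varphi_p(-A)\big)\big\|\le\varepsilon. \tag{6}$$
Since $\|(I+A)^{-1}\|\le1$, this implies absolute error $\varepsilon$. For Hermitian summands, (6) is equivalent up to constants to a bound on the relative error $\|\varphi_p(-A)^{-1}F-I\|$.

Our constructions have $M_{ik}=g_{ik}(A_k)$. Unless stated otherwise, the *factors* $g_{ik}$ are holomorphic in the open right half-plane. We call $\prod_kg_{ik}(x_k)$ a *gate*. Running (5) on scalars with $b=1$ gives the *symbol* $F(x)$. Bounds on symbols pass to nonnormal matrices by the following result.

**Theorem 2.1** (Crouzeix and Kressner [15, eq. (6)]). *If $G$ is holomorphic near $W(A_1)\times\cdots\times W(A_d)$, then its value at the commuting matrices $I\otimes\cdots\otimes A_k\otimes\cdots\otimes I$ has norm at most $(1+\sqrt2)^d$ times the maximum of $|G|$ on that set.*

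To control perturbations of the factors, put $B_{ik}=\max(1,\sup_S|g_{ik}|)$. The *height* of a scheme is the output of (5) when $b=1$, each factor is replaced by $B_{ik}$, and each scalar by its modulus. For a family of schemes with common scalars, the supremum in $B_{ik}$ also runs over the family. We use two rules.

1. Costs add under linear combinations and products of symbols. Heights obey the triangle inequality and are submultiplicative.
2. If $g$ is a gate and $P$ is a polynomial of degree at most $N$, then $P(g)$ costs at most $2\sqrt N$. If the factors of $g$ are bounded by $1$ on $S$, the height is at most the $\ell^1$ norm of the coefficients of $P$.

The second rule is the device of [12]. With $r=\lfloor\sqrt N\rfloor+1$, write $P(g)=\sum_{i<r}g^{ir}\sum_{j<r}P_{ir+j}g^j$. Every power of $g$ is itself a gate, so $2(r-1)$ gates suffice.

## 3. New algorithm

In this section $\theta<\pi/2$, except in Theorem 3.8(c). We first let each direction know the approximate size of its own argument. We use this to reduce the spectral range, and then solve the problem on the reduced range.

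### 3.1. Sorting the directions by scale

Fix $Q\ge4$. An integer $m$ is a *label* of $z$ if $\big|\log_Q|z|-m\big|<1$. Every $z\in S[1,\kappa]$ has one or two labels, all in $\{0,\dots,\Lambda\}$, where $\Lambda=\lceil\log_Q\kappa\rceil$.

A *labelled scheme* has factors $g_{ik}(m_k,x_k)$, with $m_k\in\{0,\dots,\Lambda\}$, and scalars independent of $m=(m_1,\dots,m_d)$. We denote its symbol by $F(m;x)$. Its height is that of the family indexed by $m$.

Given $m$, let $M=\max_km_k$. The *leader* is the first index attaining this maximum. Given at most $C$ positive integer thresholds, the *pattern* of $m$ records the leader and, for each $k$ and each threshold $w$, whether $M-m_k\ge w$. There are at most $C$ patterns.

**Lemma 3.1.** *The indicator of each pattern is the symbol of a labelled scheme of cost at most $C\log(\Lambda+2)$ and height at most $C(\Lambda+2)$.*

*Proof.* Consider the test $m_k\ge m_j+w$, with $j\ne k$ and $w\ge0$. It is always false if $w>\Lambda$. Otherwise, let $a_i$ and $a_i'$, for $1\le i\le r$, be the binary digits of $m_k$ and $m_j+w$, starting from the least significant. Here $r\le C\log(\Lambda+2)$. The indicator of the test is $y_r$, where
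$$y_0=1,\qquad y_i=a_i(1-a_i')+\tfrac12\big(1+(-1)^{a_i}(-1)^{a_i'}\big)y_{i-1}.$$
This scheme has cost $2r$ and height at most $r+1$. A pattern indicator is a product of at most $C$ such indicators and their complements. ∎

Labels are discontinuous functions of $z$. The next lemma replaces them by holomorphic factors, so that Theorem 2.1 applies.

**Lemma 3.2.** *Let a labelled scheme of cost $T$ and height $H$ satisfy $|F(m;x)-G(x)|\le\mathcal E(x)$ whenever $x\in S[1,\kappa]^d$ and each $m_k$ is a label of $x_k$. Then an ordinary scheme of cost at most $3^d(T+1)$ and height at most $C^{T+1}H$ satisfies*
$$|\widetilde F(x)-G(x)|\le C\mathcal E(x)+C^{T+1}He^{-c\sqrt Q}\qquad\text{on }S[1,\kappa]^d.$$

*Proof.* For $\operatorname{Re}z>0$ define, integrating along the segment,
$$\chi(z)=c_0\int_0^ze^{-t-1/t}\,\frac{dt}t,$$
with $c_0$ chosen so that $\chi(+\infty)=1$. Differentiation shows that $\chi(z)+\chi(1/z)=1$. Estimating the integral for $|z|\le1$ and using this identity, we obtain
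$$|\chi(z)|\le Ce^{-c/|z|},\qquad|1-\chi(z)|\le Ce^{-c|z|}\qquad(z\in S).$$

For $j\in\mathbb Z$ set $\omega_j(z)=\chi(zQ^{1/2-j})-\chi(zQ^{-1/2-j})$. If $\Delta=\big|\log_Q|z|-j\big|$, then $|\omega_j(z)|\le C\exp(-cQ^{\Delta-1/2})$. With $\eta=e^{-c\sqrt Q}$, it follows that on $S$
$$\sum_j\omega_j(z)=1,\qquad\sum_j|\omega_j(z)|\le C,\qquad\sum_{j\text{ not a label of }z}|\omega_j(z)|\le C\eta. \tag{7}$$
The same estimates hold for every angle below $\pi/2$, so the series converge locally uniformly in the half-plane.

For a *colour* $r\in\{0,1,2\}$, let $[j]_r$ be the element of $\{j-1,j,j+1\}$ congruent to $r$ modulo $3$. Extend the factors by zero to labels outside $\{0,\dots,\Lambda\}$, and put
$$\Omega^r(z)=\sum_{j\equiv r}\omega_j(z),\qquad g_{ik}^r(z)=\sum_j\omega_j(z)\,g_{ik}([j]_r,z).$$
These functions are holomorphic, with $|\Omega^r|\le C$ and $|g^r_{ik}|\le CB_{ik}$ on $S$. By (7), there are two possibilities for $z\in S[1,\kappa]$.

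- If $z$ has a label $m\equiv r$, then $[j]_r=m$ for every label $j$ of $z$. Hence $|g_{ik}^r(z)-g_{ik}(m,z)|\le C\eta B_{ik}$.
- If $z$ has no such label, then $|\Omega^r(z)|\le C\eta$.

For $\mathbf r\in\{0,1,2\}^d$, let $F^{\mathbf r}$ be the scheme with factors $g_{ik}^{r_k}$. Define
$$\widetilde F(x)=\sum_{\mathbf r}F^{\mathbf r}(x)\prod_k\Omega^{r_k}(x_k).$$
Its cost and height are as stated. The products $\prod_k\Omega^{r_k}(x_k)$ sum to one, so it suffices to bound each term $(F^{\mathbf r}-G)\prod_k\Omega^{r_k}$.

Suppose every $x_k$ has a label $m_k\equiv r_k$. The symbol is a polynomial of degree at most one in each of its $dT$ factors. Replacing these one at a time gives
$$|F^{\mathbf r}(x)-F(m;x)|\le dT\,C^{dT}H\eta,$$
and the required bound follows. Otherwise, the product of the $\Omega^{r_k}$ has modulus at most $C\eta$, while $|F^{\mathbf r}|\le C^TH$ and $|G|\le H+\mathcal E$. The bound follows in this case too. ∎

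### 3.2. Reduction of the spectral range

Let $\theta<\theta'\le\pi/2$ and $\alpha\in\mathbb R$. We denote by $\mathcal H_\alpha$ the class of functions holomorphic in $|\arg z|<\theta'$ with $|f(z)|\le|z|^\alpha$ there. If $f\in\mathcal H_\alpha$ and $\sigma>0$, then $f_\sigma(z)=\sigma^{-\alpha}f(\sigma z)$ also belongs to $\mathcal H_\alpha$.

For large $\kappa$ and $n$, where $e^{-n}$ is the target accuracy, set
$$L=\log\kappa,\qquad\nu=n+\log L,\qquad R=e^{12\nu}.$$

**Proposition 3.3.** *Let $f\in\mathcal H_\alpha$. Suppose that for each $d'\in\{1,\dots,d\}$ there is a family of schemes $G_\sigma$, $\sigma>0$, in $d'$ variables, with common scalars, cost at most $T_0\le\nu^4$ and height at most $e^{\nu^4}$, such that*
$$|G_\sigma(x)-f_\sigma(s)|\le Ce^{-n}|s|^\alpha\qquad\text{on }S[1/R,R]^{d'}.$$
*Then a scheme of cost at most $C(T_0+\log L)$ satisfies $|F(x)-f(s)|\le Ce^{-n}|s|^\alpha$ on $S[1,\kappa]^d$.*

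*Proof.* Take $Q=e^{4\nu}$ and the thresholds $1,2,3$. A pattern determines the set $U=\{k:M-m_k\le2\}$ and the differences $\Delta_k=M-m_k$ for $k\in U$. Put $\sigma=Q^M$ and $s_U=\sum_{k\in U}x_k$.

For $k\in U$ we have $x_k/\sigma\in S[1/R,R]$. For $k\notin U$ we have $|x_k|<Q^{M-2}$, whereas $|s|\ge Q^{M-1}\cos\theta$. Thus $|s-s_U|\le C|s|/Q$. Cauchy's estimate gives $|f'(z)|\le C|z|^{\alpha-1}$ on $S$, and therefore
$$\big|\sigma^\alpha G_\sigma\big((x_k/\sigma)_{k\in U}\big)-f(s)\big|\le Ce^{-n}|s|^\alpha. \tag{8}$$

On this pattern, $\sigma=Q^{m_k+\Delta_k}$ for every $k\in U$, so each such direction can compute $\sigma$ from its own label. We use this expression for $\sigma$ in all factors of direction $k$, and give the directions outside $U$ the factor $1$. One more gate, depending on the leader's label, supplies $\sigma^\alpha$. This defines a labelled scheme for all $m$, which satisfies (8) when $m$ has the given pattern.

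Multiply by the pattern indicator from Lemma 3.1 and sum over the patterns. The result has cost $T\le C(T_0+\log L)$ and height $H\le\exp(C(\nu^4+L))$. The additional error in Lemma 3.2 is at most
$$\exp\big(C(\nu^4+L)-ce^{2\nu}\big).$$
Since $L\le e^\nu$ and $|s|^\alpha\ge ce^{-|\alpha|L}$, this is below $e^{-n}|s|^\alpha$ for large $\nu$. ∎

> **Algorithm 1.** Treating all spectral scales at once.
>
> **Input:** Matrices $A_k$ with $W(A_k)\subset S[1,\kappa]$, a vector $b$, and the schemes $G_\sigma$.
>
> For each colour vector $\mathbf r$ and each pattern, with every labelled factor $g_{ik}$ replaced by $g_{ik}^{r_k}(A_k)$:
>
> 1. Apply $\Omega^{r_1}(A_1)\otimes\cdots\otimes\Omega^{r_d}(A_d)$ to $b$.
> 2. Apply the comparisons of Lemma 3.1 for the pattern.
> 3. Apply the rescaled scheme in (8).
>
> **Output:** The sum of the resulting vectors, which approximates $f(A)b$.

### 3.3. Approximation on the reduced range

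For general functions we use a standard sinc quadrature argument, of the kind in [7, 8].

**Lemma 3.4.** *Let $-1<\alpha<0$. There are at most $Cn\nu$ exponents $\lambda_j$, with $\operatorname{Re}(\lambda_jz)\ge0$ on $S$, such that every $f\in\mathcal H_\alpha$ admits coefficients $|c_j|\le e^{C\nu}$ with*
$$\Big|f(z)-\sum_jc_je^{-\lambda_jz}\Big|\le Ce^{-n}|z|^\alpha\qquad\text{on }S[R^{-2},R^2].$$

*Proof.* Let $\vartheta=(\theta'-\theta)/5$, let $\Gamma_\pm$ be the outward rays $\arg\zeta=\pm(\theta+4\vartheta)$, and put $\lambda_\pm(\xi)=\exp(\xi\pm\mathrm i(\pi/2-\theta-2\vartheta))$. For $|\operatorname{Im}\xi|\le\vartheta$, $z\in S$ and $\zeta\in\Gamma_\pm$,
$$\operatorname{Re}(\lambda_\pm z)\ge|\lambda_\pm z|\sin\vartheta,\qquad\operatorname{Re}(\lambda_\pm\zeta)\le-|\lambda_\pm\zeta|\sin\vartheta.$$
Cauchy's formula on the two rays is valid because $-1<\alpha<0$. Inserting $(z-\zeta)^{-1}=\int_{\mathbb R}\lambda_\pm e^{-\lambda_\pm(z-\zeta)}d\xi$ into it gives
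$$f(z)=\sum_\pm\int_{\mathbb R}\mu_\pm(\xi)e^{-\lambda_\pm(\xi)z}\,d\xi,\qquad\mu_\pm(\xi)=\pm\frac1{2\pi\mathrm i}\int_{\Gamma_\pm}\lambda_\pm e^{\lambda_\pm\zeta}f(\zeta)\,d\zeta.$$
The functions $\mu_\pm$ are holomorphic in the strip and satisfy $|\mu_\pm|\le C|\lambda_\pm|^{-\alpha}$. With $y=e^{\operatorname{Re}\xi}|z|$, the integrands in $\xi$ are thus bounded by $C|z|^\alpha y^{-\alpha}e^{-y\sin\vartheta}$. Their absolute integrals along horizontal lines are at most $C|z|^\alpha$.

The trapezoidal rule with step $h$ therefore has error at most $C|z|^\alpha/(e^{2\pi\vartheta/h}-1)$ [16, Theorem 5.1]. Take $h=2\pi\vartheta/n$. By the same bound on the integrands, the nodes with $|\xi|>2\log R+C_1n$ contribute at most $Ce^{-n}|z|^\alpha$ if $C_1$ is large. The remaining nodes and coefficients have the stated properties. ∎

For the inverse we need a much cheaper construction. An *exponential scheme in $u$* is one whose gates are all of the form $e^{-tu}$ with $t\ge0$. When $u$ is a positive multiple of a sum of some of the $x_k$, these gates have factors bounded by $1$.

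**Lemma 3.5.** *Let $\nu$ be large, let $N$ be an integer with $1\le N\le\nu$, and let $a\ge1$ and $K\ge\log\nu$. Exponential schemes achieve relative error at most $e^{-\nu}$ for:*

1. *$v^N$ on $S[0,e^{25\nu}]$, with cost at most $2\sqrt N$ and height at most $e^{CN\nu}$;*
2. *$u^{-N}$ on $S[e^{-K},e^K]$, with cost at most $C\big((K+a)\sqrt N+\sqrt{\nu/a}\big)$ and height at most $e^{C(\nu+NK)}$.*

*Proof.* Write $E(z)=\varphi_1(-z)=(1-e^{-z})/z$. For $\operatorname{Re}z\ge0$ we have $|E(z)|\le1$ and $|E(z)-1|\le|z|/2$.

For the first claim take $h=e^{-26\nu}/N$. Then $h^{-N}(1-e^{-hv})^N=v^NE(hv)^N$ has the required relative error. It is a polynomial of degree $N$ in $e^{-hv}$ with coefficient norm $(2/h)^N$, so rule 2 applies.

For the second claim take $h=e^{-K-a}$ and $\zeta=1-e^{-hu}$, so that $|\zeta|\le|hu|\le e^{-a}$. By (3), $E(hu)^N=\psi_1(\zeta)^N$. The Taylor coefficients of $\psi_1^N$ are bounded by $2^N$, and $|E(hu)|\ge1/2$. Keeping the first $k=\lceil(\nu+2N+2)/a\rceil$ terms gives relative error at most
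$$2\cdot4^Ne^{-ak}\le e^{-\nu}/3.$$
The truncation is a polynomial in $e^{-hu}$ of degree at most $5\nu/a$. It has cost at most $C\sqrt{\nu/a}$ and height at most $2^{N+k}$.

Next apply the identity
$$E(2z)^N=E(z)^N\Big(\frac{1+e^{-z}}2\Big)^N$$
$r$ times, where $r$ is the least integer for which $t=2^rh$ satisfies $te^{-K}\cos\theta\ge3\nu$. Then $r\le C(K+a)$ and $t\le e^{CK}$. Each application costs at most $2\sqrt N$ and increases neither the relative error nor the height.

Finally, $t^NE(tu)^N=u^{-N}(1-e^{-tu})^N$ approximates $u^{-N}$ with relative error at most $2Ne^{-3\nu}\le e^{-\nu}/3$. Combining the two errors proves the claim. ∎

**Proposition 3.6.** *For $d\ge1$ and large $\nu$, a scheme of cost at most $C\nu^{\gamma_d}\log\nu$ and height at most $e^{\nu^3}$ satisfies $|sF(x)-1|\le Ce^{-\nu}$ on $S[1,e^{24\nu}]^d$.*

*Proof.* We use labels with $Q=\nu^6$ and the thresholds
$$w_i=a^{2^{i+1}-1}\quad(0\le i<d),\qquad a=\big\lceil\nu^{1/(2^{d+1}-1)}\big\rceil.$$
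They satisfy
$$w_{i+1}=aw_i^2\quad(i\le d-2),\qquad w_{d-1}\le C\nu^{\gamma_d},\qquad\sqrt{\nu/a}\le\nu^{\gamma_d}. \tag{9}$$
Set $w_d=\infty$.

*Finding a gap.* At most $d-1$ of the differences $M-m_k$ are nonzero. Hence one of the $d$ intervals $[w_i,w_{i+1})$ contains none of them. Let $i$ be the first such index, and put
$$U=\{k:M-m_k<w_i\},\qquad V=\{k:M-m_k\ge w_{i+1}\}.$$
The pattern determines $i$, $U$ and $V$. Write $s=s_U+s_V$ for the corresponding partial sums.

*Agreeing on a scale.* Split each pattern into two cases according to the parity of $q=\lfloor M/w_i\rfloor$. Testing the parity takes one gate, which depends on the leader's label. For $k\in U$, the number $q$ is either $\lfloor m_k/w_i\rfloor$ or $\lfloor m_k/w_i\rfloor+1$, and the parity decides which. Thus, in each case, every direction in $U$ can compute $\sigma=Q^{w_iq}\ge1$ from its own label.

Put $u=s_U/\sigma$. The functions $e^{-tu}$, $e^{-ts_V}$ and $\sigma^{-N}$ are now given by labelled gates whose factors are bounded by $1$ for all labels. Moreover,
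$$Q^{-1}\cos\theta\le|u|\le dQ^{w_i+1}.$$
Lemma 3.5 therefore applies with $K=Cw_i\log\nu$, and $a\le K\le\nu$ for large $\nu$.

*Inverting.* We approximate $1/s_U=\sigma^{-1}u^{-1}$ by Lemma 3.5. By (9), this costs at most $C\nu^{\gamma_d}\log\nu$. If $V$ is empty, nothing more is needed.

Otherwise $i\le d-2$ and $w_{i+1}\ge8$. The ratio $\rho=-s_V/s_U$ satisfies $|\rho|\le CQ^{2-w_{i+1}}\le e^{-w_{i+1}}$. Let $J\ge0$ be the least integer with $2^Jw_{i+1}\ge\nu$. Smith's formula [13] gives
$$\frac1{s_U}\prod_{j<J}\big(1+\rho^{2^j}\big)=\frac{1-\rho^{2^J}}s,\qquad|\rho|^{2^J}\le e^{-\nu}.$$
For $N=2^j$, approximate $\rho^N=(-1)^N\sigma^{-N}s_V^Nu^{-N}$ using both parts of Lemma 3.5. The relative error in $1+\rho^N$ is at most $C|\rho|^Ne^{-\nu}$, and these errors sum to at most $Ce^{-\nu}$. Since $2^j<\nu/w_{i+1}$ for $j<J$, the product costs at most
$$C\sum_{j<J}\Big(K2^{j/2}+\sqrt{\nu/a}\Big)\le C\log\nu\,\Big(w_i\sqrt{\nu/w_{i+1}}+\sqrt{\nu/a}\Big)\le C\nu^{\gamma_d}\log\nu,$$
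where the last step uses (9). Each term $1+\rho^N$ has height at most $e^{CN\nu}$, so the product has height at most $e^{C\nu^2}$.

*Removing the labels.* Multiply by the indicators of the cases and sum. By Lemma 3.1, this adds at most $C\log\nu$ gates, and the height is still at most $e^{C\nu^2}$. Now apply Lemma 3.2. Its additional error is at most $\exp(C\nu^2-c\nu^3)\le e^{-\nu}/|s|$, and the resulting height is at most $e^{\nu^3}$. ∎

### 3.4. Cost bounds

In the following statements $\kappa$ is large, $\varepsilon$ is small, and $\ell=\log(1/\varepsilon)$.

**Theorem 3.7.** *Let $\theta<\theta'\le\pi/2$, $\alpha\in\mathbb R$, $f\in\mathcal H_\alpha$ and $W(A_k)\subset S[1,\kappa]$. Then a scheme of cost at most $C\ell(\log\log\kappa+\ell)$ satisfies*
$$\|A^{-\alpha}(F-f(A))\|\le\varepsilon.$$
*For $f(z)=1/z$ and $\alpha=-1$, the cost can be reduced to $C(\log\log\kappa+\ell^{\gamma_d}\log\ell)$.*

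*Proof.* By Theorem 2.1, with $n=\ell+C$, it suffices to find a symbol with error at most $Ce^{-n}|s|^\alpha$ on $S[1,\kappa]^d$.

Let first $-1<\alpha<0$. Apply Lemma 3.4 to $f_\sigma$, and put each coefficient $c_j$ into one factor of the gate $e^{-\lambda_js}$. This gives families with common scalars, cost at most $Cn\nu$ and height at most $e^{C\nu}$. Proposition 3.3 then gives cost $Cn(n+\log L)$.

For general $\alpha$, choose integers $j>\max(0,\alpha+\frac12)$ and $i>j-\alpha-\frac12$. With $\beta=(j-\alpha-\frac12)/i\in(0,1)$ we can write $f(z)=z^j(z^{-\beta})^if_0(z)$, where $f_0\in\mathcal H_{-1/2}$. Multiply the schemes for these factors, noting that $s$ itself costs $d$.

For $f(z)=1/z$ we have $f_\sigma=f$. Take $G_\sigma(x)=RF(Rx)$, with $F$ from Proposition 3.6 in $d'$ variables, and note that $\gamma_{d'}\le\gamma_d$. Since $\nu\le2\max(n,\log L)$, Proposition 3.3 gives a symbol $G$ with
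$$|sG(x)-1|\le Ce^{-n}\ \text{ on }S[1,\kappa]^d,\qquad\operatorname{cost}(G)\le C(\log L+n^{\gamma_d}\log n). \tag{10}$$
This proves the last claim. ∎

**Theorem 3.8.** *Fix $d\ge2$ and $p\ge1$.*

*(a) If $\theta<\pi/2$, then $T_\theta(\kappa,\varepsilon)\le C(\log\log\kappa+\ell^{\gamma_d}\log\ell)$.*

*(b) If $\theta<\pi/2$ and $d=2$, then $T_\theta(\kappa,\varepsilon)\le C(\log\log\kappa+\log\ell)$.*

*(c) $T_{\pi/2}(\kappa,\varepsilon)\le p\log_2\kappa+C(\log(\kappa/\varepsilon))^{1/3}$.*

**Corollary 3.9.** *Let $\theta<\pi/2$ and $W(A_k)\subset S\cup\{0\}$. Whatever the norms of the $A_k$, a scheme of cost at most $C\ell^{\gamma_d}\log\ell$ satisfies $\|F-\varphi_p(-A)\|\le\varepsilon$.*

*Proof.* We prove the three parts of the theorem and then the corollary.

(a) Let $\delta=c\varepsilon$. After rescaling, (10) provides a symbol $G$ with $|sG-1|\le C\delta$ on $S[\delta,\kappa+\delta]^d$. Its cost is as in (a), because $\log\log((\kappa+\delta)/\delta)\le C(\log\log\kappa+\log\ell)$.

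For $x\in S[0,\kappa]^d$ put $\tilde x_k=x_k+\delta$ and $\tilde s=s+d\delta$, and define
$$F(x)=G(\tilde x)^pN_p(\tilde s)=\big(\tilde s\,G(\tilde x)\big)^p\varphi_p(-\tilde s).$$
The term $N_p(\tilde s)$ costs at most $1+d(p-1)$. All factors are holomorphic for $\operatorname{Re}x_k>-\delta$. By (2),
$$|1+s|\,|F(x)-\varphi_p(-s)|\le C\delta\qquad\text{on }S[0,\kappa]^d. \tag{11}$$
Theorem 2.1 gives (6) when $c$ is small.

(b) We replace (10) by the known scaled Newton iteration [10, 11]. For $\sigma>0$, let $z'=\frac12(z/\sigma+\sigma/z)$. This map preserves both $S$ and the open right half-plane, and
$$\frac1{x+y}=\frac1{2\sigma}\Big(1+\frac{\sigma^2}{xy}\Big)\frac1{x'+y'}.$$
Each step therefore costs one gate. With $\sigma=\sqrt{r_1r_2}$, the set $S[r_1,r_2]$ is mapped into $S[\cos\theta,\sqrt{r_2/r_1}]$. The quantity $(r_2/r_1)\cos^2\theta$ is thus replaced by its square root.

Starting from $S[1,\kappa]$, after $\lceil\log_2L\rceil$ steps the iterates lie in $S[\cos\theta,e/\cos\theta]$. Further steps with $\sigma=1$ square $(z-1)/(z+1)$. After $\log_2n+C$ of these, replacing the last fraction by $1/2$ gives relative error at most $e^{-n}$. The argument for (a) now applies.

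(c) Here $\|e^{-tA}\|\le1$ for $t\ge0$, and $\|A\|\le2d\kappa$. Set
$$\delta=\frac{\varepsilon}{1+2d\kappa},\qquad a=\lceil(\log(1/\delta))^{1/3}\rceil,\qquad l=\lceil\log_2(2d\kappa)\rceil+a,\qquad Z=2^{-l}A.$$
Since $\|I-e^{-Z}\|\le\|Z\|\le2^{-a}$, the first $k$ Taylor terms of $\psi_j$ in (3) approximate $\varphi_j(-Z)$ within $4\cdot2^{-ak}$. Some $k\le Ca^2$ makes this at most $\delta$. By rule 2, all $p$ approximations together cost at most $Ca$.

Apply (4) $l$ times, at cost $pl$. The largest error does not grow, because $2^{-j}(1+\sum_{i=0}^{j-1}1/i!)\le1$ for all $j\ge1$. This proves (c).

For the corollary, take $F$ from (11) with $\kappa=\delta^{-3}$. Substitute $\hat x_k=x_k/(1+\delta^3x_k)\in S[0,\kappa]$ in its factors, which remain holomorphic near $S\cup\{0\}$. Let $\hat s=\sum_k\hat x_k$. If all $|x_k|\le1/\delta$, then $|s-\hat s|\le d\delta$. Otherwise both $|s|$ and $|\hat s|$ are at least $c/\delta$. In either case (2) gives $|\varphi_p(-s)-\varphi_p(-\hat s)|\le C\delta$, and Theorem 2.1 completes the proof. ∎

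*Remark 3.1.* A linear combination $\sum_{j\le p}\varphi_j(-A)b_j$ can be computed term by term. For fixed $p$, this preserves the order of all the bounds.

## 4. Lower bounds

We now show that the dependence on $\kappa$ is optimal. The matrices $M_{ik}$ in (5) are arbitrary here and need not be functions of the $A_k$.

**Theorem 4.1.** *Fix $d\ge2$ and $p\ge1$. Let $\kappa$ be large, let $\varepsilon$ be small, and put $\ell=\log(1/\varepsilon)$. For every $\theta\in[0,\pi/2]$,*
$$T_\theta(\kappa,\varepsilon)\ge\max\big\{\log_2\log\kappa-C,\ \tfrac12\log_2\ell\big\}.$$
*Furthermore, $T_{\pi/2}(\kappa,\varepsilon)\ge\log_2\kappa-C$. In the setting of Theorem 3.7, the function $z^\alpha$ with $\alpha<0$ requires cost at least $\log_2\log\kappa-C$ in the worst case.*

**Corollary 4.2.** *For fixed $d\ge2$, $p\ge1$, $\theta$ and small $\varepsilon$, as $\kappa\to\infty$,*
$$T_\theta(\kappa,\varepsilon)=\begin{cases}\Theta(\log\log\kappa),&\theta<\pi/2,\\ \Theta(\log\kappa),&\theta=\pi/2.\end{cases}$$
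*For $p=1$ we have $T_{\pi/2}(\kappa,\varepsilon)\sim\log_2\kappa$. For $d=2$ and $\theta<\pi/2$, we have $T_\theta(\kappa,\varepsilon)=\Theta(\log\log\kappa+\log\log(1/\varepsilon))$ uniformly for large $\kappa$ and small $\varepsilon$.*

*Proof.* The corollary follows from Theorems 3.8 and 4.1, so we only prove the latter.

By induction, the map $b\mapsto v_i$ in (5) is a sum of at most $2^{i-1}$ Kronecker products for $i\ge1$. Thus $F$ is a sum of at most $2^T$ of them.

Take $A_1=\operatorname{diag}(x_i)$ and $A_2=\operatorname{diag}(y_j)$ of size $N$, and let the other summands be $1\times1$ zero matrices. Arrange the diagonal of $F$ as an $N\times N$ matrix $D$, and put $s_{ij}=x_i+y_j$. Each Kronecker product contributes a matrix of rank at most one to $D$. Hence (6) gives
$$\operatorname{rank}D\le2^T,\qquad|D_{ij}-\varphi_p(-s_{ij})|\le\frac\varepsilon{|1+s_{ij}|}. \tag{12}$$
We also use the inequality
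$$\operatorname{rank}G\ge|\operatorname{tr}G|^2/\|G\|_F^2, \tag{13}$$
which follows from Cauchy–Schwarz applied to the singular values of $G$.

*Hermitian summands.* Let $x_i=y_i=2^i$ for $0\le i\le\log_2\kappa$, and set $G_{ij}=2^{(i+j)/2}D_{ij}$. By (12) and the bounds of Section 2.1,
$$\operatorname{Re}G_{ii}\ge c,\qquad|G_{ij}|\le C2^{-|i-j|/2}.$$
Thus $|\operatorname{tr}G|\ge cN$ and $\|G\|_F^2\le CN$. Since $G$ and $D$ have the same rank, (13) gives $2^T\ge c\log\kappa$.

For $z^\alpha$, take the other summands equal to $1$ and set $G_{ij}=2^{-\alpha(i+j)/2}D_{ij}$. Then $\operatorname{Re}G_{ii}\ge c$ and $|G_{ij}|\le C2^{\alpha|i-j|/2}$, and the same conclusion follows.

*Skew-Hermitian summands.* Let $x_j=2\pi\mathrm ij$ and $y_j=-x_j$ for $0\le j\le\kappa/(2\pi)$. By (2) and (12), $\operatorname{Re}D_{jj}\ge1/p!-\varepsilon$ and $|D_{ij}|\le C/(1+|i-j|)$. Applying (13) to $D$ gives $2^T\ge c\kappa$.

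*Accuracy.* Let $N=\lceil\sqrt\ell\,\rceil$, let $x_i=y_i=i/N$ for $0\le i<N$, and put $\Phi_{ij}=\varphi_p(-s_{ij})$. For a unit vector $a$, let $P(u)=\sum_ia_iu^i$. Then
$$a^*\Phi a\ge c\int_0^{1/2}|P(e^{-t/N})|^2\,dt.$$
For $\tau\in[0,1/(2N)]$, the $N$ points $u_j=\exp(-(\tau+j/(2N))/N)$, $0\le j<N$, lie in $(0,1]$ and are at least $1/(4N^2)$ apart. Each of their Lagrange polynomials therefore has $\ell^1$ coefficient norm at most $(8N^2)^N$, so
$$1\le N(8N^2)^{2N}\sum_j|P(u_j)|^2.$$
Integrating over $\tau$ shows that $\lambda_{\min}(\Phi)\ge N^{-CN}$. For large $\ell$ this exceeds $N\varepsilon\ge\|D-\Phi\|$. Hence $D$ is nonsingular and $2^T\ge\sqrt\ell$. ∎

*Remark 4.1.* No tuning of positive quadrature rules and squaring steps attains the doubly logarithmic bound. Suppose that all gates are $e^{-t_is}$ with $t_i\ge0$ and all scalars are nonnegative, as in [2, 3]. Then $F(s)$ is a nonnegative combination of functions $e^{-ts}$ whose exponents $t$ are subset sums of the $t_i$.

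Take $A_1=\operatorname{diag}(2^i)$ and the other summands zero. Then (6) forces $c/s\le F(s)\le C/s$ at all powers of two in $[1,\kappa]$. Fix a large power of two $B$, and let $s\in[2,\kappa/B]$ be a power of two. The terms with $t\le1/(Bs)$ contribute at most $eF(Bs)$ to $F(s)$, and those with $t\ge B/s$ contribute at most $e^{-B/2}F(s/2)$. Together these are less than $c/s$, so some exponent lies within a factor $B$ of $1/s$.

Every nonzero exponent lies in one of the intervals $[t_i,Tt_i]$. It follows that $T(\log_2T+C)\ge\log_2\kappa-C$, and hence $T\ge c\log\kappa/\log\log\kappa$.

## 5. Conclusions

We determined, in every fixed dimension and for fixed small weighted error, how the number of Tucker operators required by a φ-function grows with the stiffness. When oscillatory summands are allowed, the logarithmic cost of scaling and squaring is unavoidable. For sectorial summands the optimal cost is doubly logarithmic, and it is reached by treating all spectral scales at once.

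These results concern the operation count used in [2, 3], in exact arithmetic. The constants grow quickly with $d$, and Lemma 3.5 involves severe cancellation, so we claim neither floating-point stability nor a speedup at present-day problem sizes. The lower bounds apply to schemes of the form (5). They do not cover methods that use entrywise products or triangular substitution, such as fast diagonalization or Schur-based solvers [17].

Three questions remain open: (1) the optimal dependence on $\varepsilon$ for sectorial summands when $d\ge3$, which lies between $\log\ell$ and $\ell^{\gamma_d}\log\ell$; (2) the transition between the two regimes as $\theta\to\pi/2$; (3) a numerically stable version of the method with small constants.
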